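# Sharp Identifiability Bounds for Sparse Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Nelson, Karaletsos and Locatello proved that two sparse autoencoders (SAEs) satisfying an approximate restricted isometry property learn nearly the same dictionary and codes, provided both reconstruct sufficiently diverse data well enough. With $K$ concepts and sparsity $k$, the reconstruction error their theorem tolerates is at most of order $\binom Kk^{-k}$. We determine the correct order. Fix the isometry constant, and suppose the codes on each support fill a fraction $v$ of the unit ball. Then an error $\epsilon$ up to order $vk^{-3/2}$ is tolerated, and the atoms agree to order $\sqrt k\,\epsilon/v$. Both orders are optimal, and neither depends on the widths or the ambient dimension. We also weaken the assumptions on the supports and prove a version for mean squared error, again with matching lower bounds. The main tool is a sharp bound on how much of a $k$-dimensional subspace can be approximated by sparse supports that are not aligned with it.

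## 1 Introduction

An SAE writes each activation vector of a network as a combination of $k$ atoms, or concepts, from a learned dictionary of $K$ atoms. Conclusions drawn from this decomposition are useful only if a second training run would support them. In practice, runs often disagree (Paulo & Belrose, 2025).

Nelson et al. (2026) give conditions that force agreement. The dictionaries must be well conditioned on the supports they use, the concepts must occur in varied combinations, and the codes on each support must fill a set of positive volume. Their proof views each support as a linear patch, and matches the patches of the two models by a pigeonhole argument over $\binom Kk$ candidates. This costs a factor of at least $\binom Kk^k$ in both the tolerated error and the final bound. At the size of their experiments, $K=4096$ and $k=40$, the factor exceeds $10^{3800}$.

We ask how accurate two SAEs really have to be before they must agree. Our contributions are:

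- We prove identifiability with the **optimal error threshold and optimal rate**, up to factors depending only on the isometry constant (Theorem 3.6 and Corollary 3.7). The second SAE may have any width, and needs no richness or diversity.
- We prove a **concept-by-concept bound under mean squared error** (Theorem 3.8).
- We give **matching lower bounds** for both results (Theorem 3.5).

## 2 Related Work

Uniqueness of overcomplete dictionaries was established by Aharon et al. (2006) and Hillar & Sommer (2015). Garfinkle & Hillar (2019) prove stability, linear in the noise, when the supports form a regular hypergraph in which every concept is an intersection of supports. They require nothing of the second dictionary beyond a bound on its width. In exchange, they use more than $(k-1)\binom Kk$ codes per support, and their constant depends on the worst-conditioned $k$ of these codes. Like Nelson et al., we keep the plan of these papers: match the spans of supports, then intersect them. Awasthi & Vijayaraghavan (2018) obtain identifiability from polynomially many samples for very general supports, assuming independent symmetric coefficients and a small restricted isometry constant.

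The closest later result is the recovery principle of Peng, Kleinberg & Garg (2026, Theorem 2). They recover individual atoms from a mean squared loss, with a constant that is already independent of the widths. They assume an exact sparse model, a lower isometry bound on all $2k$-sparse vectors, and code densities bounded above and below on an entire cube. Their statement leaves the dependence on the sparsity, the density bounds and the accuracy unspecified. The co-occurrence parameter $\kappa_i$ below appears in their work. So does an idea that we also use, namely that restricted isometry forces nearby points to share atoms.

Our results identify the optimal dependence on sparsity, diversity and accuracy. They also allow the codes to fill an arbitrary measurable set, which need not contain a ball, and they need isometry only on observed supports. Unlike Peng et al., we use the upper isometry bound as well as the lower one.

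## 3 Quantifying Identifiability

**Sparse autoencoding.** Let $x\in\mathbb R^N$ be random. Two SAEs have dictionaries $D\in\mathbb R^{N\times K}$ and $D'\in\mathbb R^{N\times K'}$, with unit columns $d_i$ and $d'_j$. Their codes $z$ and $z'$ are arbitrary measurable functions of $x$. The code $z$ has exactly $k$ nonzero entries, with support $S$, and $z'$ has at most $k$. A support is *observed* if it has positive probability. As in the formal theorem of Nelson et al., there is no bias term. We write

$$\operatorname{err}(x)=\max\{\|x-Dz\|,\ \|x-D'z'\|\}.$$

For a concept $i$ that is active with positive probability, set

$$\epsilon_i^2=\mathbb E[\operatorname{err}(x)^2\mid i\in S],\qquad \kappa_i=\min_{j\ne i}P(j\notin S\mid i\in S).$$

### 3.1 Conditioning, richness and diversity

The first assumption is Nelson et al.'s relaxation of the restricted isometry property of Candès & Tao (2005).

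**Assumption 3.1 (Approximate RIP).** For some $\delta<1$,
$$(1-\delta)\|w\|^2\le\|Dw\|^2\le(1+\delta)\|w\|^2$$
whenever $w$ is supported in a union of two observed supports of the first SAE. The same holds for $D'$ and the second SAE. We write $\lambda=\sqrt{1-\delta}$.

The remaining assumptions concern only the first SAE.

**Assumption 3.2 (Richness).** Each singleton $\{i\}$ is an intersection of at most $r$ observed supports, where $r\le k$.

Nelson et al. require $r=2$. With $r=k$, the assumption says only that every concept occurs, and that none is always accompanied by another. This much is necessary. If $j$ is active whenever $i$ is, then tilting $d_i$ toward $d_j$ changes the span of no observed support.

To measure diversity, we compare the codes with a reference density.

**Definition 3.3 (Spread density).** A probability density $p$ on a Euclidean space is *$\sigma$-spread* if
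$$p(y)\le3\big(p(y+w)+p(y-w)\big)\qquad\text{for all }y\text{ and all }\|w\|\le\sigma.$$

Every Gaussian with covariance $\sigma^2I$ is $\sigma$-spread, and so is every mixture of such Gaussians.

**Assumption 3.4 (Diversity).** There are $\sigma>0$ and $\beta,\omega\in(0,1]$ with the following property. Each observed $S$ has a $\sigma$-spread density $p_S$ on $\mathbb R^S$ and a Borel set $G_S$ with $p_S(G_S)\ge\beta$, such that
$$P(z_S\in A\mid S)\ge\omega\,\frac{p_S(A)}{p_S(G_S)}\qquad\text{for all Borel }A\subseteq G_S.$$

Thus $\sigma$ is the scale on which a coefficient varies, $\beta$ is the part of the reference distribution that the codes fill, and $\omega$ is the share of the data that fills it. The coefficients may be dependent or nonnegative. The diversity assumption of Nelson et al. implies this one (Corollary 3.7).

### 3.2 Limits on identifiability

We first show what no theorem under these assumptions can achieve.

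**Theorem 3.5 (Impossibility).** *Let $k\ge2$, $\sigma>0$, $\beta,\kappa\in(0,\frac12]$, $\omega\in(0,1]$ and $\delta\in(0,1)$. Each of the following occurs for some data distribution and two SAEs of equal width that satisfy Assumptions 3.1, 3.2 and 3.4, with $r=2$ and all $\kappa_i=\kappa$.*

*(a) Almost surely $\operatorname{err}\le4\beta\sigma/k$, and all $\epsilon_i\le6\sqrt{\omega\kappa}\,\beta\sigma/k$. Yet some atom of $D$ is farther than $3/4$ from every $\pm d'_j$.*

*(b) For any given sufficiently small $\epsilon>0$, almost surely $\operatorname{err}\le\epsilon$, and all $\epsilon_i\le\sqrt{2\omega\kappa}\,\epsilon$. Yet some atom of $D$ is at distance at least $\epsilon/(2\beta\sigma)$ from every $\pm d'_j$.*

All proofs are in Appendix A.

### 3.3 Uniform reconstruction error

Let $C(\delta)\ge1$ be the constant constructed in Appendix A.2, which depends only on $\delta$. Define

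$$\Lambda=\min\Big\{C(\delta)\,k,\ \frac{48(k+1)^2(K'+1)^2}{\lambda}\Big\},\qquad \epsilon_*=\frac{\lambda^3\beta\sigma}{1000\,\Lambda}.$$

The first term in $\Lambda$ has the optimal order. The second is explicit and polynomial in all parameters.

**Theorem 3.6 (Identifiability).** *Suppose Assumptions 3.1, 3.2 and 3.4 hold, and $\operatorname{err}\le\epsilon\le\epsilon_*$ almost surely. Then there are an injection $\pi:[K]\to[K']$ and signs $s_i$ such that*
$$\|d_i-s_id'_{\pi(i)}\|\le\alpha:=\frac{102\sqrt r\,\epsilon}{\lambda^2\beta\sigma}\qquad\text{for every }i.$$
*Moreover, with $\Pi z=\sum_is_iz_ie_{\pi(i)}$, almost surely*
$$\|z'-\Pi z\|\le\frac{2\epsilon+\alpha\|z\|_1}{\lambda}.$$

When $K'=K$, the map $\Pi$ is a signed permutation. For fixed $\delta$ and $r=2$, Theorem 3.5 shows that the threshold $\beta\sigma/k$ and the rate $\epsilon/(\beta\sigma)$ are both optimal. Its proof also shows that the term $\alpha\|z\|_1$ is needed.

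**Corollary 3.7 (The setting of Nelson et al.).** *Suppose Assumptions 3.1 and 3.2 hold with $r=2$, and $\|z\|\le R$. Suppose each observed $S$ has a set $G_S$, filling at least a fraction $v$ of the ball of radius $R$, on which the law of $z_S$ given $S$ dominates a positive multiple of Lebesgue measure. If*
$$\operatorname{err}\le\epsilon\le\frac{\lambda^3vR}{2000\sqrt k\,\Lambda}\quad\text{almost surely},$$
*then the conclusions of Theorem 3.6 hold with $\alpha=289\sqrt k\,\epsilon/(\lambda^2vR)$. For fixed $\delta\in(0,1)$ and $v\le\frac14$, the orders $vRk^{-3/2}$ and $\sqrt k\,\epsilon/(vR)$ are optimal under these hypotheses.*

For comparison, the theorem of Nelson et al. requires $\epsilon\le\zeta/\sqrt k$, and its bound on the atoms is at least $\sqrt k\,\epsilon/\zeta$. Their constant satisfies $\zeta\le R\,v^k\binom Kk^{-k}$ (Appendix A.4).

### 3.4 Mean squared error

Training controls an average error, and may serve some concepts much better than others. The next result identifies a concept using only the average error on inputs where it is active.

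**Theorem 3.8 (Identifiability from mean squared error).** *Suppose Assumptions 3.1 and 3.4 hold. Call $i$ resolved if $\kappa_i>0$ and $\epsilon_i\le\sqrt{\omega\kappa_i}\,\epsilon_*$. There are an injection $\pi$ from the resolved concepts into $[K']$ and signs $s_i$ such that*
$$\|d_i-s_id'_{\pi(i)}\|\le\alpha_i:=\frac{500\,\epsilon_i}{\lambda^2\beta\sigma\sqrt{\omega\kappa_i}}.$$
*Outside an event of probability at most $\mathbb E[\operatorname{err}^2]/(\omega\epsilon_*^2)$, every input whose active concepts are all resolved satisfies*
$$\|z'-\Pi z\|\le\frac1\lambda\Big(2\operatorname{err}(x)+\sum_{i\in S}\alpha_i|z_i|\Big).$$

By Theorem 3.5, the threshold and $\alpha_i$ have the optimal joint dependence on $k,\beta,\sigma,\omega$ and $\kappa_i$. No lower bound on the probability of an individual support is needed.

### 3.5 Covering a patch

The difficulty in both theorems is that the second SAE might approximate one patch of the first by a great many supports, each used on a tiny region. We show that this cannot happen below the threshold.

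Let $V_T$ be the span of the atoms of $D'$ indexed by $T$. For a $k$-dimensional subspace $U$, let $\operatorname{gap}(T)$ be the largest distance from a unit vector of $U$ to $V_T$.

**Proposition 3.9 (Covering).** *Suppose the second SAE satisfies Assumption 3.1, and let $\mu$ have a $\sigma$-spread density on $U$. At most one observed $T$ has $\operatorname{gap}(T)<\lambda/4$. For every $\tau\ge0$,*
$$\mu\big\{y:\operatorname{dist}(y,V_T)\le\tau\text{ for some observed }T\text{ with }\operatorname{gap}(T)\ge\lambda/4\big\}\le\Lambda\tau/\sigma.$$

So all the misaligned supports together cover no more than $O_\delta(k)$ hyperplanes would. The proof separates atoms near $U$ from atoms far from it. Approximating with far atoms consumes new coefficients at every scale, which soon exhausts the sparsity budget. The coefficients of near atoms behave like linear coordinates, so two of them are rarely small at once, and the near part of a support is almost locally constant.

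## 4 Discussion

Under approximate RIP, the worst-case obstacle to identifiability is the cost of dropping one coefficient. An SAE that can afford to drop its smallest coefficient gains a free slot, and can spend that slot on rotating two atoms. The smallest of $k$ coefficients of scale $\sigma$ is typically about $\sigma/k$. Our upper bounds show that no other construction does better by more than a factor depending on $\delta$, however many atoms it uses.

**Limitations.** The constant $C(\delta)$ from our proof is very large, and we do not claim optimality in $\delta$ or $r$. At $K'=4096$ and $k=40$, the explicit term gives $\Lambda<2\cdot10^{12}/\lambda$, which is still too large to certify trained models. The lower bounds use general encoders, so a restricted architecture could be more stable. We report no experiments.

## References

- M. Aharon, M. Elad and A. Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra Appl.*, 2006.
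- P. Awasthi and A. Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. arXiv:1804.08603, 2018.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 2005.
- C. Garfinkle and C. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Trans. Signal Process.*, 2019.
- C. Hillar and F. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Trans. Inform. Theory*, 2015.
- M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.
- W. Nelson, T. Karaletsos and F. Locatello. Toward identifiable sparse autoencoders. *ICML*, 2026. arXiv:2605.31245.
- G. Paulo and N. Belrose. Sparse autoencoders trained on the same data learn different features. arXiv:2501.16615, 2025.
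- K. Peng, J. Kleinberg and N. Garg. A testable theory of atomic features. arXiv:2610.05794, 2026.

## A Proofs

**Notation.** Let $U_S$ be the span of $\{d_i:i\in S\}$. We write $P_V$ for the orthogonal projector onto $V$, and $P_T^\perp=I-P_{V_T}$. We use Assumption 3.1 in the form

$$\lambda\|w\|\le\|D'w\|\le\sqrt2\,\|w\|\tag{1}$$

for $w$ supported in a union of two observed supports, and likewise for $D$.

Besides basic facts about principal angles, we use three standard results.

- An $L$-Lipschitz map from a subset of one Euclidean space into another has an $L$-Lipschitz extension to the whole space (Kirszbraun, 1934).
- For the uniform measure on a unit cube of any dimension, Lipschitz functions satisfy the Poincaré inequality $\operatorname{Var}g\le\mathbb E\|\nabla g\|^2$ (Bakry et al., 2014, Chapter 4).
- The Euclidean norm $\|B\|_{(m)}$ of the $m$ largest singular values of $B$ is a norm on matrices (Bhatia, 1997, Chapter IV).

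### A.1 Impossibility

*Proof of Theorem 3.5.* Take $N=K=K'=k^2$, and index coordinates by a $k\times k$ grid. Let $D=I$ and $x=z$. With probability $\kappa$ the support $S$ is a uniformly random column, and otherwise it is a uniformly random row. Then $r=2$ and all $\kappa_i=\kappa$.

Let $p_S=\mathcal N(0,\sigma^2I)$. Below we designate some columns as *special*, and choose a number $t>0$ and sets $G_S$ for them. On a special column, with probability $\omega$ we draw $z_S$ from $p_S$ conditioned on $G_S$. Otherwise we set all its entries to $\sqrt\omega\,t$. On the other supports, $z_S\sim p_S$ and $G_S=\mathbb R^S$. Assumption 3.4 holds as soon as $p_S(G_S)\ge\beta$.

For a standard Gaussian $g$, log-concavity of the tail gives $P(|g|>u)\le e^{-u\sqrt{2/\pi}}$. We also use $e^{-2\beta\sqrt{2/\pi}}\le1-\beta$, valid for $\beta\le\frac12$.

(a) Obtain $D'$ by replacing $e_{11},e_{12}$ with $(e_{11}\pm e_{12})/\sqrt2$. This dictionary is orthonormal, and $e_{11}$ is at distance at least $\sqrt{2-\sqrt2}>3/4$ from every signed atom.

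The first two columns are special. All other supports are reconstructed exactly. Put $t=4\beta\sigma/k$, and let $G_S$ be the event that one of the $k-1$ entries below the first row has magnitude at most $t$. Since $(k-1)t/\sigma\ge2\beta$, we have $p_S(G_S)\ge\beta$.

On a special column, the second SAE drops the smallest of these $k-1$ entries and represents the remainder exactly with $k$ atoms. Its error is at most $t$, with conditional second moment at most $2\omega t^2$. Hence $\epsilon_i^2\le2\kappa\omega t^2$.

(b) For $b\ge2$, replace $e_{1b}$ with $\cos\phi\,e_{1b}+\sin\phi\,e_{11}$, where $\sin\phi=\epsilon/(2\beta\sigma)$. For small $\epsilon$, Assumption 3.1 holds, and $e_{12}$ is at distance at least $\sin\phi$ from every signed atom.

The columns $b\ge2$ are special, with $t=2\beta\sigma$ and $G_S=\{|z_{1b}|\le t\}$. Again $p_S(G_S)\ge\beta$. The second SAE projects $x$ onto $V_S$. Its error is $|z_{1b}|\sin\phi\le\epsilon$ on special column $b$, and zero on the other supports. As before, $\epsilon_i^2\le2\kappa\omega\epsilon^2$. ∎

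In (b), inputs on the first row have $z'_{11}=z_{11}-\tan\phi\sum_{b\ge2}z_{1b}$. The code error is therefore at least $\epsilon\|z\|_1/(4\beta\sigma)$ with positive probability.

In (a), using unconditioned Gaussian codes on all supports gives $\epsilon_i\le\sqrt\pi\,\sigma/(k-1)$, by the same tail bound. So the factor $1/k$ in Theorem 3.8 is needed even for independent Gaussian coefficients.

### A.2 Covering

In this section, supports are observed supports of the second SAE. The sets of approximable points defined below are semialgebraic, hence Borel.

Our first lemma says that a point close to several spans is close to the span of their common atoms.

**Lemma A.1.** *If $y$ is within $\eta$ of each of $V_{T_1},\dots,V_{T_m}$, and $J=\bigcap_aT_a$, then*
$$\operatorname{dist}(y,V_J)\le\eta+\sqrt{8(m-1)}\,\eta/\lambda\le3\sqrt m\,\eta/\lambda.$$
*The same holds for the first SAE.*

*Proof.* Let $D'w_a$ be the projection of $y$ onto $V_{T_a}$, with $w_a$ supported in $T_a$. By (1), $\|w_1-w_a\|\le2\eta/\lambda$, which bounds the part of $w_1$ outside $T_a$. The part of $w_1$ outside $J$ therefore has norm at most $2\sqrt{m-1}\,\eta/\lambda$. Delete it and apply (1). The last inequality is Cauchy–Schwarz. ∎

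The next lemma is our only use of Definition 3.3.

**Lemma A.2.** *Let $\mu$ have a $\sigma$-spread density $p$ on $U$. Let $w\in U$ be a symmetric random vector with $\|w\|\le\sigma$. For every Borel set $A$,*
$$\mu(A)\le6\int P(y+w\in A)\,d\mu(y).$$

*Proof.* Integrate $p(y)\le3p(y+w)+3p(y-w)$ over $y\in A$, average over $w$, and change variables. ∎

We next treat families of supports that all miss a constant fraction of the directions of some subspace. The important point is that the constant does not depend on its dimension.

**Lemma A.3.** *For $a\in(0,1]$ there is $C_1=C_1(\lambda,a)$ with the following property. Let $E\subseteq\mathbb R^N$ be a subspace of dimension $n\ge1$, let $H$ be a set of atoms, and let $\mathcal F$ be a family of supports with*
$$H\subseteq T,\qquad|T\setminus H|\le n,\qquad\|P_T^\perp P_E\|_F^2\ge a^2n\qquad(T\in\mathcal F).$$
*In any $n$-dimensional cube of diameter $\rho$ in a translate of $E$, the fraction of points within $\tau>0$ of $\bigcup_{T\in\mathcal F}V_T$ is at most $C_1\tau/\rho$.*

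*Proof.* Call $c$ a *$t$-code* of $y$ if $c$ is supported in a member of $\mathcal F$ and $\|y-D'c\|\le t$. All cubes below are $n$-dimensional and lie in translates of $E$. Set
$$L=\frac3\lambda,\quad\gamma=\frac a{400L},\quad u=\frac a{50},\quad b=\frac12\Big(\frac a{120L}\Big)^4,\quad\xi_n=\frac1{\sqrt n}+\frac{64}{a^2n}.$$

**Claim 1.** Let $n\ge48/a^2$. Every cube of side $\ell$ has an exceptional subset of relative volume at most $\xi_n$ with the following property. Every $\gamma\ell\sqrt n$-code of a nonexceptional point has at least $bn$ entries outside $H$ with magnitudes in $(u\ell,\,L\ell/\sqrt b\,]$.

**Proof of claim.** By scaling, take $\ell=1$, and put $t=\gamma\sqrt n$. We may assume that some point of the cube has a $t$-code. Choose a maximal $t$-separated set of such points, and one $t$-code for each. By (1) this assignment is $L$-Lipschitz. Extend it to an $L$-Lipschitz map $F$ on the cube. Comparison with a net point within distance $t$ shows that

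$$\|c-F(y)\|\le2Lt\quad\text{for every }t\text{-code }c\text{ of }y.\tag{2}$$

Let $\bar F=F-\mathbb EF$, with expectations over the cube. Applying the Poincaré inequality to $\bar F_j^2$ and to $\bar F_j$ gives
$$\mathbb E\bar F_j^4=\operatorname{Var}(\bar F_j^2)+(\mathbb E\bar F_j^2)^2\le5L^2\,\mathbb E\bar F_j^2\le5L^2\,\mathbb E\|\nabla F_j\|^2.$$
The Jacobian of $F$ has $n$ columns, so $\sum_j\|\nabla F_j\|^2\le nL^2$. Hence $\mathbb E\|\bar F\|_4\le(5n)^{1/4}L$. The function $\|\bar F\|_4$ is $L$-Lipschitz, so its variance is at most $L^2$. By Chebyshev's inequality,

$$\|\bar F(y)\|_4\le3Ln^{1/4}\tag{3}$$

outside a set of volume at most $n^{-1/2}$.

If no point satisfying (3) has a $t$-code, we are done. Otherwise fix such a point $y_0$, with a $t$-code $c_0$ supported in $T_0\in\mathcal F$. The function $\psi(y)=\|P_{T_0}^\perp y\|$ has $\mathbb E\psi^2\ge a^2n/12$ and variance at most $1$. Thus $\mathbb E\psi\ge a\sqrt n/4$, and

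$$\psi(y)\ge a\sqrt n/8\tag{4}$$

outside a set of volume at most $64/(a^2n)$. The exceptional set consists of the points where (3) or (4) fails.

Let $c$ be a $t$-code of a nonexceptional $y$, and let $w$ be its restriction to the complement of $T_0$. Then $w$ has at most $n$ nonzero entries, all outside $H$, and it is also a restriction of $c-c_0$. By (1) and (4),
$$0.08\,a\sqrt n\le\frac{\psi(y)-t}{\sqrt2}\le\|w\|\le\frac{\sqrt n+2t}\lambda\le L\sqrt n.$$
Let $J=\{j:|w_j|>u\}$. The entries outside $J$ have norm at most $0.02\,a\sqrt n$. By (2), (3) and Hölder's inequality,
$$0.06\,a\sqrt n\le\|w_J\|\le6Ln^{1/4}|J|^{1/4}+4Lt.$$
Since $4Lt=0.01\,a\sqrt n$, we get $|J|\ge2bn$. At most $bn$ entries of $w$ exceed $L/\sqrt b$ in magnitude, which proves the claim.

**Claim 2.** There are $M$ and $n_0$, depending only on $\lambda$ and $a$, such that the lemma holds with constant $M$ for all $n\ge n_0$.

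**Proof of claim.** Choose integers $M_0\ge L/(u\sqrt b)$, $m>1/b$ and $M\ge2M_0^m/\gamma$. Then choose $n_0\ge48/a^2$ so that $m\xi_n\le1/M$ for $n\ge n_0$.

Take a cube of side $\ell$. For each $h=0,\dots,m-1$, tile it by cubes of side $\ell M_0^{-h}$. A $2\ell\sqrt n/M$-code is accurate enough for Claim 1 at all $m$ levels, and the $m$ windows of magnitudes are disjoint. If a point with such a code were exceptional at no level, the code would have at least $mbn>n$ nonzero entries outside $H$. This is impossible. So in any cube of diameter $\rho'$, at most a fraction $1/M$ of the points have a $2\rho'/M$-code.

We now iterate, as in the usual volume estimate for porous sets. Call a cube *hit* if one of its points has a $\tau$-code. Divide a cube of diameter $\rho'$ into $M^n$ equal subcubes. If $\rho'/M\ge\tau$, every point of a hit subcube has a $2\rho'/M$-code, so at most a fraction $1/M$ of the subcubes are hit.

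We may assume $\tau\le\rho$. Let $h$ be the largest integer with $\rho M^{-h}\ge\tau$. After $h$ subdivisions, the hit cubes occupy a fraction at most $M^{-h}<M\tau/\rho$.

**Claim 3.** For each fixed $n$, the lemma holds with a constant depending only on $\lambda$, $a$ and $n$.

**Proof of claim.** Let $W$ be the linear span of the cube, so $\dim W\le n+1$. Given $J\supseteq H$, call $j$ *eligible* for $J$ if there are $T\in\mathcal F$ containing $J$ and a witness $w$, supported in $T\setminus J$, with
$$|w_j|=\|w\|_\infty=1,\qquad\operatorname{dist}(D'w,\,W+V_J)\le\lambda/4.$$
Project $D'w$ onto the orthogonal complement of $V_J$ in $W+V_J$. The result lies in a ball of radius $\sqrt{2n}$ and dimension at most $n+1$. Cover this ball by $q=q(n,\lambda)$ cells of diameter $\lambda/4$.

If two witnesses $w,\tilde w$ land in the same cell, then $\operatorname{dist}(D'(w-\tilde w),V_J)\le3\lambda/4$. Both vanish on $J$, so (1) gives $\|w-\tilde w\|\le3/4$. The atom witnessed by $w$ thus lies in the support of $\tilde w$. Each cell therefore accounts for at most $n$ eligible atoms. It follows that at most $(1+nq)^n$ sets can be reached from $H$ by adding an eligible atom at most $n$ times.

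Let $y$ in the cube have a $\tau$-code $c$ supported in $T\in\mathcal F$. Start from $J=H$. While some entry of $c$ outside $J$ exceeds $4\tau/\lambda$ in magnitude, add the index of the largest one to $J$. This index is eligible, because $D'c_{T\setminus J}$ is within $\tau$ of $W+V_J$. When the process stops,
$$\operatorname{dist}(y,V_J)\le\tau+4\sqrt{2n}\,\tau/\lambda\le7\sqrt n\,\tau/\lambda.$$
Since $J\subseteq T$, some unit edge direction $e$ of the cube has $\|P_J^\perp e\|\ge a$. Integrating along this direction shows that each $J$ accounts for a fraction at most $14n\tau/(a\lambda\rho)$. Summing over the reachable sets proves the claim.

Take $C_1$ to be the maximum of $M$ and the constants of Claim 3 for $n<n_0$. ∎

Now fix the $k$-dimensional subspace $U$ and put $\theta=\lambda/20$. Call an atom *near* if $\operatorname{dist}(d'_j,U)\le\theta$. For a set $H$ of atoms, let $\mathcal F_H$ be the family of supports $T\supseteq H$ such that $\operatorname{gap}(T)\ge\lambda/4$ and $T\setminus H$ contains at most one near atom. The next lemma finds a single subspace on which Lemma A.3 applies to all of $\mathcal F_H$.

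**Lemma A.4.** *If $\mathcal F_H$ is nonempty, there is a subspace $E_H\subseteq U$ such that $E_H$, $H$ and $\mathcal F_H$ satisfy the hypotheses of Lemma A.3 with $a=\theta/6$.*

*Proof.* Put $m=\max\{1,k-|H|\}$ and $n=\min\{2m,k\}$. Let $E=E_H$ be spanned by the top $n$ right singular vectors of $A=P_H^\perp|_U$. Fix $T\in\mathcal F_H$ and put $B=P_T^\perp|_U$. Clearly $|T\setminus H|\le m\le n$.

**Claim.** $\|B\|_{(m)}^2\ge\theta^2m/4$.

**Proof of claim.** For $m=1$, use $\|B\|=\operatorname{gap}(T)\ge\lambda/4$. Otherwise $m=(k-|T|)+|T\setminus H|$. The singular values of $B$ consist of $k-|T|$ ones together with the singular values of $(I-P_U)|_{V_T}$. Restricting the latter map to $V_{T\setminus H}$ and using (1), we get
$$\|B\|_{(m)}^2\ge k-|T|+\frac12\sum_{j\in T\setminus H}\operatorname{dist}(d'_j,U)^2\ge\frac{(m-1)\theta^2}2\ge\frac{m\theta^2}4.$$

**Claim.** $\|B\|_{(m)}\le2\|BP_E\|_F$.

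**Proof of claim.** This is immediate if $E=U$. Otherwise $n=2m$. Let $s$ be the $2m$-th largest singular value of $A$. Since $A-B$ has rank at most $m$, the two maps agree on an $m$-dimensional subspace of $E$. Hence $\|BP_E\|_F\ge s\sqrt m$. Since $B=P_T^\perp A$, its operator norm on $U\cap E^\perp$ is at most $s$. The triangle inequality gives
$$\|B\|_{(m)}\le\|BP_E\|_F+s\sqrt m\le2\|BP_E\|_F.$$

Together, the claims give $\|BP_E\|_F^2\ge\theta^2m/16\ge a^2n$. ∎

Our last lemma shows that two near atoms rarely have small coefficients at once. For distinct near atoms $i,j$, let $Z_{ij}(\rho)$ be the set of $y\in U$ for which there are a support $T\ni i,j$ and a vector $c$ supported in $T$ with
$$\|y-D'c\|\le\rho,\qquad|c_i|\le\rho,\qquad|c_j|\le\rho.$$
Let $\Psi_\rho(y)$ count the unordered pairs with $y\in Z_{ij}(\rho)$.

**Lemma A.5.** *If $\mu$ has a $1$-spread density on $U$ and $\rho\le\lambda/25$, then $\int\Psi_\rho\,d\mu\le432\,k^2\rho^2/\lambda^2$.*

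*Proof.* For $y\in U$, let $T(y)$ be a support whose span is closest to $y$, with ties broken in a fixed order. Let $c(y)$ be the code on $T(y)$ of the closest point.

Fix $i,j$. Let $w=sP_Ud'_i+tP_Ud'_j$, where $(s,t)$ is uniform on $\{\frac14\le|s|,|t|\le\frac12\}$, a set of area $\frac14$. Suppose $y+w\in Z_{ij}(\rho)$, with witness $c$, and put $\tilde c=c-se_i-te_j$. Then

$$y-D'\tilde c=(y+w-D'c)+(I-P_U)(sd'_i+td'_j).\tag{5}$$

This has norm at most $\rho+\theta$. By (1), $\|\tilde c-c(y)\|\le2(\rho+\theta)/\lambda\le0.18$. Since $|\tilde c_i|,|\tilde c_j|\ge0.21$, it follows that $i,j\in T(y)$.

Next, suppose two values of $(s,t)$, at distance $\Delta$, both put $y+w$ in $Z_{ij}(\rho)$. The corresponding vectors $\tilde c$ are at distance at least $\Delta-3\rho$. By (1) and (5),
$$\lambda(\Delta-3\rho)\le2\rho+\sqrt2\,\theta\Delta,$$
so $\Delta\le6\rho/\lambda$. All successful values therefore lie in a square of side $6\rho/\lambda$, and
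$$P\big(y+w\in Z_{ij}(\rho)\big)\le\frac{144\rho^2}{\lambda^2}\,\mathbf 1\{i,j\in T(y)\}.$$
Apply Lemma A.2 and sum over pairs. Each $T(y)$ contains at most $k^2/2$ pairs. ∎

*Proof of Proposition 3.9.* If $\operatorname{gap}(T)<\lambda/4$, then $|T|=k$ and $\operatorname{gap}(T)=\|P_U-P_{V_T}\|$. Two distinct such supports $T,\tilde T$ would have projectors within $\lambda/2$ of each other. But by (1), an atom in $T\setminus\tilde T$ is at distance at least $\lambda$ from $V_{\tilde T}$. This proves uniqueness.

Let $A$ be the set whose measure is to be bounded. By scaling and monotonicity, we may take $\sigma=1$ and $\tau>0$. We treat the two terms in $\Lambda$ in turn.

**The bound $C(\delta)k\tau$.** Put $\rho_h=2^{-h}\lambda/(100k)$. If $\rho_0<8\tau/\lambda$, then $k\tau>\lambda^2/800$ and the bound is trivial. Otherwise let $h_*$ be the last index with $\rho_h\ge8\tau/\lambda$.

A *representation* of $y\in A$ is a pair $(T,c)$ with $\operatorname{gap}(T)\ge\lambda/4$, $c$ supported in $T$, and $\|y-D'c\|\le\tau$. Its *level* is the least $h\in\{0,\dots,h_*\}$ for which at most one near atom $j\in T$ has $|c_j|<\rho_h$. Its *core* is then the set $H$ of near atoms with $|c_j|\ge\rho_h$. Note that $T\in\mathcal F_H$.

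If a representation of $y$ has no level, then $\Psi_{\rho_{h_*}}(y)\ge1$. Since $\rho_{h_*}^2\le16\rho_0\tau/\lambda$, Lemma A.5 bounds the measure of these points by $70k\tau/\lambda^2$.

Let $A_{H,h}$ be the set of points having a representation of level $h$ and core $H$. When it is nonempty, let $Q_{H,h}$ be a cube in $E_H$, centered at zero, of diameter $\lambda\rho_h/4$. Apply Lemma A.2 with $w$ uniform on this cube, and then Lemmas A.3 and A.4. This gives

$$\mu(A_{H,h})\le\frac{24C_1\tau}{\lambda\rho_h}\,\mu(A_{H,h}+Q_{H,h}).\tag{6}$$

To sum over $H$, let $n_h(y)$ count the cores with $y\in A_{H,h}+Q_{H,h}$.

**Claim.** $n_h(y)\le4\cdot\mathbf 1\{h=0\}+6\Psi_{2\rho_h}(y)$.

**Proof of claim.** Each counted core $H$ comes from a representation $(T,c)$, of level $h$, of a point close to $y$. Precisely,
$$\|y-D'c\|\le\lambda\rho_h/8+\tau\le\lambda\rho_h/4.$$
Fix one of them, $(\tilde T,\tilde c)$, with core $\tilde H$. Let $\nu$ count the near atoms $j\in\tilde T$ with $|\tilde c_j|\le2\rho_h$. Then $\binom\nu2\le\Psi_{2\rho_h}(y)$. If $h\ge1$, minimality of the level gives $\nu\ge2$.

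For any counted $H$, (1) gives $\|c-\tilde c\|\le\rho_h/2$. Hence $H\subseteq\tilde T$ and $\tilde H\subseteq T$. There is at most one near atom in $\tilde T\setminus\tilde H$, so $H\setminus\tilde H$ has at most two possible values. The set $\tilde H\setminus H$ is either empty or a single near atom $j$ with $|c_j|<\rho_h$, in which case $|\tilde c_j|\le2\rho_h$. So it has at most $1+\nu$ possible values.

Thus $n_h(y)\le2(1+\nu)$. This is at most $4$ if $\nu\le1$, and at most $6\binom\nu2$ otherwise, proving the claim.

Now sum (6) over $H$ and $h$, using the claim and Lemma A.5:
$$\sum_{H,h}\mu(A_{H,h})\le\frac{24C_1\tau}\lambda\Big(\frac4{\rho_0}+\frac{24\cdot432\,k^2}{\lambda^2}\sum_{h\ge0}\rho_h\Big).$$
Since $\rho_0=\lambda/(100k)$ and $\sum_h\rho_h=2\rho_0$, both terms in parentheses are $O(k/\lambda)$. The constant $C_1=C_1(\lambda,\lambda/120)$ depends only on $\delta$. Hence $\mu(A)\le C(\delta)k\tau$.

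**The explicit bound.** For a support with $\operatorname{gap}(T)\ge\lambda/4$, let $s(T)\ge1$ count the singular values of $P_T^\perp|_U$ that are at least $\lambda/4$. On each translate of the span of the corresponding right singular vectors, the points within $\tau$ of $V_T$ lie in a ball of radius $4\tau/\lambda$. Apply Lemma A.2 with $w$ uniform on the unit ball of this span. It shows that $T$ contributes at most $6(4\tau/\lambda)^{s(T)}$ to $\mu(A)$.

Among these supports, let $T_0$ minimize $s$, and suppose $s(T)=s$. Then $U$ has a subspace of dimension at least $k-2s$ whose unit vectors are within $\lambda/4$ of both $V_T$ and $V_{T_0}$. By Lemma A.1, they are within $\frac14+\frac1{\sqrt2}<1$ of $V_{T\cap T_0}$. Therefore $|T\cap T_0|\ge k-2s$.

So $T$ arises from $T_0$ by at most $2s$ deletions and $2s$ additions, and there are at most $((k+1)(K'+1))^{2s}$ such supports. With $q=4(k+1)^2(K'+1)^2\tau/\lambda$, we conclude that
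$$\mu(A)\le\min\Big\{1,\ 6\sum_{s\ge1}q^s\Big\}\le12q.\qquad\blacksquare$$

### A.3 Identifiability

Let $\Sigma$ be the union of the spans of the observed supports of the second SAE. Put $\eta_*=\lambda^2/(10\Lambda)$, and note that $\Lambda\ge k$.

For $\eta\le\eta_*$, call an observed support $S$ of the first SAE *$\eta$-matched* if $\|P_{U_S}-P_{V_T}\|\le\eta$ for some observed $T$. This $T$ is unique by Proposition 3.9, and we denote it by $\Phi(S)$. *Matched* means $\eta_*$-matched. We first match patches.

**Lemma A.6.** *Let $S$ be observed, and let $p$ be a $\sigma$-spread density on $\mathbb R^S$ with $p\{c:\operatorname{dist}(D_Sc,\Sigma)\le t\}\ge\beta'>0$. If $\eta=12t/(\lambda\beta'\sigma)\le\eta_*$, then $S$ is $\eta$-matched.*

*Proof.* By (1), the image $\mu$ of $p$ under $D_S$ has a $\lambda\sigma$-spread density on $U_S$. By Proposition 3.9, the supports with gap at least $\lambda/4$ account for measure at most $\Lambda t/(\lambda\sigma)\le\beta'/2$. So there is a unique $T$ with smaller gap $g$, and the points within $t$ of $V_T$ have measure at least $\beta'/2$.

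If $g>0$, apply Lemma A.2 with $w$ uniform on a centered segment of length $2\lambda\sigma$ along the top right singular vector of $P_T^\perp|_{U_S}$. On each parallel line, the points within $t$ of $V_T$ form an interval of length at most $2t/g$. Hence $\beta'/2\le6t/(g\lambda\sigma)$, that is, $g\le\eta$. ∎

Intersecting matched patches identifies concepts.

**Lemma A.7.** *Suppose the matched supports containing $i$ have intersection $\{i\}$. Then their images under $\Phi$ have exactly one common element $\pi(i)$. If $m\le k$ of these supports are $\eta$-matched and intersect in $\{i\}$, then*
$$\operatorname{dist}(d_i,\mathbb Rd'_{\pi(i)})\le3\sqrt m\,\eta/\lambda.$$

*Proof.* Take any $m\le k+1$ supports that are $\eta$-matched and intersect in $\{i\}$. Let $J$ be the intersection of their images. Note that $3\sqrt m\,\eta/\lambda\le0.3\sqrt{k+1}/k<1$.

By Lemma A.1, $d_i$ is within $3\sqrt m\,\eta/\lambda$ of $V_J$, so $J$ is nonempty. By the same lemma for the first SAE, every unit vector of $V_J$ is at distance less than $1$ from $\mathbb Rd_i$, so $|J|\le1$.

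Some list of at most $k$ matched supports intersects in $\{i\}$: take one containing $i$, and for each of its other elements, one containing $i$ but not that element. Appending any further matched support containing $i$ cannot make $J$ empty. Hence the single element of $J$ belongs to every image, and both statements follow. ∎

Below we use that two unit vectors whose angle has sine at most $u$ are within $\sqrt2\,u$ of each other, up to sign.

*Proof of Theorem 3.6.* Almost surely $\operatorname{dist}(Dz,\Sigma)\le2\epsilon$. By Assumption 3.4, the same bound holds at $p_S$-almost every code in $G_S$. Lemma A.6 shows that every observed $S$ is $\eta$-matched, with $\eta=24\epsilon/(\lambda\beta\sigma)\le\eta_*$. Assumption 3.2 and Lemma A.7 then give $\pi(i)$ and $s_i$ with
$$\|d_i-s_id'_{\pi(i)}\|\le3\sqrt{2r}\,\eta/\lambda\le\alpha.$$
By (1), distinct atoms satisfy $\|d_i\pm d_j\|\ge\sqrt2\,\lambda$. Since $\alpha\le\lambda/2$, the map $\pi$ is injective.

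The vector $\Pi z$ is supported in the observed support $\Phi(S)$. So (1) gives

$$\lambda\|z'-\Pi z\|\le\|D'z'-Dz\|+\sum_{i\in S}|z_i|\,\|d_i-s_id'_{\pi(i)}\|,\tag{7}$$

which proves the bound on the codes. ∎

*Proof of Theorem 3.8.* Let $\epsilon_S^2=\mathbb E[\operatorname{err}^2\mid S]$. Under $p_S$ conditioned on $G_S$, the mean of $\operatorname{dist}(D_Sc,\Sigma)^2$ is at most $4\epsilon_S^2/\omega$. By Markov's inequality, we may use Lemma A.6 with $t=\epsilon_S\sqrt{8/\omega}$ and $\beta'=\beta/2$. Thus $S$ is $\eta_S$-matched whenever
$$\eta_S:=\frac{68\,\epsilon_S}{\lambda\beta\sigma\sqrt\omega}\le\eta_*.$$
Call such an $S$ *good*.

Fix a resolved $i$, and put $\bar\eta=68\epsilon_i/(\lambda\beta\sigma\sqrt\omega)$. Then
$$\mathbb E[\eta_S^2\mid i\in S]=\bar\eta^2\le\kappa_i\eta_*^2/2.$$
Given $i\in S$, the support therefore fails to be good with probability at most $\kappa_i/2$. Hence

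$$P(S\text{ good and }j\notin S\mid i\in S)\ge\kappa_i/2\qquad\text{for all }j\ne i.\tag{8}$$

In particular, Lemma A.7 applies. It gives an atom $d'=d'_{\pi(i)}$ with $\operatorname{dist}(d',U_S)\le\eta_S$ for every good $S\ni i$.

Choose an observed $S_0\ni i$ minimizing $\eta_S$. It is good, so there is $w$ supported in $S_0$ with $\|d'-Dw\|\le\eta_{S_0}\le\bar\eta$. For every good $S\ni i$, the point $Dw$ is within $2\eta_S$ of $U_S$, and (1) gives $\sum_{j\notin S}w_j^2\le4\eta_S^2/\lambda^2$. Averaging over $S$ and using (8),
$$\frac{\kappa_i}2\sum_{j\ne i}w_j^2\le\frac{4\bar\eta^2}{\lambda^2}.$$
Consequently
$$\operatorname{dist}(d',\mathbb Rd_i)\le\bar\eta+\frac{4\bar\eta}{\lambda\sqrt{\kappa_i}}\le\frac{5\bar\eta}{\lambda\sqrt{\kappa_i}}.$$
Since $5\sqrt2\cdot68<500$, this gives the bound $\alpha_i$. Again $\alpha_i\le\lambda/2$, so $\pi$ is injective.

Every $S$ with $\epsilon_S\le\sqrt\omega\,\epsilon_*$ is good. The other supports have total probability at most $\mathbb E[\operatorname{err}^2]/(\omega\epsilon_*^2)$. If $S$ is good and all its concepts are resolved, then $\Pi z$ is supported in $\Phi(S)$, and (7) applies. ∎

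### A.4 Codes in a ball

*Proof of Corollary 3.7.* Let $p(c)$ be proportional to $\exp\big(-k(\|c\|^2/R^2-1)_+\big)$ on $\mathbb R^k$. If $\|w\|\le R/\sqrt k$, one of $\|c\pm w\|^2$ is at most $\|c\|^2+R^2/k$. So $p$ is $R/\sqrt k$-spread. It is constant on the ball of radius $R$, and the ratio of its mass outside the ball to its mass inside is
$$\int_1^\infty kt^{k-1}e^{-k(t^2-1)}\,dt\le\int_1^\infty ke^{-(k+1)(t-1)}\,dt<1.$$
Hence Assumption 3.4 holds with $\sigma=R/\sqrt k$, $\beta=v/2$ and some $\omega>0$. Theorem 3.6 gives the stated bounds.

For optimality, repeat Appendix A.1 with $\omega=1$, $\sigma=R/\sqrt k$ and $\beta=2v$, replacing the Gaussian by the uniform law on the ball. We only need to check that the same sets $G_S$ have relative volume at least $v$.

A uniform point of the ball consists of the first $k$ coordinates of $Rg/\|g\|$, where $g$ is standard Gaussian in $\mathbb R^{k+2}$. With probability at least $\beta$, one of the coordinates defining $G_S$ has $|g_j|\le t/\sigma$. Condition on the first such index. The sum of the other $k+1$ squares stochastically dominates $\chi^2_{k+1}$, whose median exceeds $k$. So with conditional probability at least $\frac12$, we have $R|g_j|/\|g\|\le t$. The relative volume is thus at least $\beta/2=v$.

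The first example now has error at most $8vRk^{-3/2}$, and the second has an atom displaced by at least $\sqrt k\,\epsilon/(4vR)$. ∎

Finally, we justify the bound on the constant of Nelson et al. quoted in Section 3.3. Let $v$ be the smallest relative volume of their sets $G_S$. Their definition gives $\zeta\le t^k/R^{k-1}$, where every central slab of half-width $t$ must occupy less than a fraction $v/\binom Kk$ of the ball. Such a slab occupies at least a fraction $\min\{1,t/R\}$. Hence $t<vR/\binom Kk$, and $\zeta\le R\,v^k\binom Kk^{-k}$.
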